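# Convergence Orders of Image Operator Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji's image operators give quasi-Newton methods quadratic termination without exact line searches. We ask what this termination becomes when the objective is not quadratic. For the generalized PSB family with unit steps, the least local R-order is exactly the root $\tau_n>1$ of $t^{n-1}(t-1)=1$. The convex Broyden family, including BFGS and DFP, is strictly faster: from any positive definite initial matrix it converges locally with order at least the root $\nu_n>1$ of $t^n(t-1)=2$. Neither bound assumes linearly independent directions. We also find an explicit algebraic number $\omega_n$ that is the exact order of the Broyden family on an open set of initial data, for every objective with a nonzero third derivative at the minimizer. The three orders have the form $1+(\ln n-\ln\ln n+\ln c+o(1))/n$, with $c=1$, $2$ and $3.92\ldots$, respectively.

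## 1 Introduction

This paper concerns quasi-Newton iterations that correct the matrix along a direction $u_k$ other than the step:

$$
x_{k+1}=x_k-B_k^{-1}g_k,\qquad v_k=\frac{g(x_{k+1}+t_ku_k)-g_{k+1}}{t_k},\qquad B_{k+1}=\mathcal U(B_k,u_k,v_k). \tag{1.1}
$$

Here $f:\mathbb R^n\to\mathbb R$, $n\ge2$, $g=\nabla f$, $g_k=g(x_k)$ and $0<t_k\le1$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

For the Broyden family, the update is

$$
B_+=B+\frac{vv^\top}{u^\top v}-\frac{Buu^\top B}{u^\top Bu}+\theta\,u^\top Bu\Big(\frac v{u^\top v}-\frac{Bu}{u^\top Bu}\Big)\Big(\frac v{u^\top v}-\frac{Bu}{u^\top Bu}\Big)^{\!\top}. \tag{1.2}
$$

We allow any sequence $\theta_k\in[0,1]$. BFGS has $\theta=0$ and DFP has $\theta=1$. For the generalized Powell-Symmetric-Broyden (PSB) family, fix a symmetric nonsingular $M$ and put $c=M^{-2}u$. The update is

$$
B_+=B+\frac{(v-Bu)c^\top+c(v-Bu)^\top}{c^\top u}-\frac{u^\top(v-Bu)}{(c^\top u)^2}cc^\top. \tag{1.3}
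$$

Ji [7] obtains $u_k$ by applying an *image operator* to $s_k$. With unit steps, Algorithms 1 and 2 of [7] use

$$
u_k=s_k-B_k^{-1}y_k=-B_k^{-1}g_{k+1}\ \text{ in (1.2)},\qquad u_k=M^2(B_ks_k-y_k)=-M^2g_{k+1}\ \text{ in (1.3)}. \tag{1.4}
$$

The analysis in [7] proves finite termination when the Hessian is constant. For $t_k=1$, the Broyden version is the same as taking unit steps and skipping every second update, a scheme whose termination was proved by Powell [11].

Several earlier results concern fast convergence on nonlinear problems. Gay [4] proved that Broyden's "good" method (BGM) converges $2n$-step quadratically. Griewank, Schlenkrich and Walther [5] proved that an adjoint Broyden method has R-order at least the root $\varrho_n>1$ of $t^n(t-1)=1$, with no independence assumption on the steps. This is the closest precedent for our lower bounds. Orders of the same kind arise when the correction directions are prescribed cyclically [10].

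For the Broyden family with exact line searches, sharper multi-step estimates were obtained under conditions on successive directions [12, 14]. Without such conditions, a natural three-step estimate can fail [16]. Greedy correction directions give bounds of the form $\exp(-ck^2)$ [13]. The recent preprint [17] proves global, doubly exponential convergence for BFGS with specially chosen curvature pairs. Our results are local, and their purpose is to identify the order.

**Motivation.** Finite termination does not by itself imply fast convergence on nonlinear problems. The framework of [7] also covers BGM, with the operator $(B_k-A)^\top$, where $A$ is the Jacobian. The direct nonlinear version of that method can converge only linearly.

**Example 1.1.** Let $F(\alpha,\beta,\gamma)=(\beta,\alpha,\gamma+\gamma^2)$. For any $\delta>0$, take $x_0=(0,\delta,\delta)$ and $B_0=F'(x_0)+\delta e_1e_2^\top$. Use unit steps and

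$$
u_k=(B_k-F'(x_{k+1}))^\top s_k,\qquad B_{k+1}=B_k+(F'(x_{k+1})-B_k)\frac{u_ku_k^\top}{u_k^\top u_k}.
$$

Induction gives $\alpha_k=0$, $\gamma_{k+1}=\gamma_k^2/(1+2\gamma_k)$, $u_k=-2(\gamma_k-\gamma_{k+1})^2e_3\neq0$ and $B_k=F'(x_k)+\delta e_1e_2^\top$. Hence $\beta_{k+1}=\beta_k\,\delta/(1+\delta)$ for every $k$.

It is therefore natural to ask for the orders of the two methods (1.4). Their iteration counts in the experiments of [7] are almost identical, but their orders turn out to differ.

**Our contribution.** The R-order of a run converging to $x_\star$ is $\liminf_k\,(-\ln\|x_k-x_\star\|)^{1/k}$. We prove the following.

- The generalized PSB method has local order at least $\tau_n>\varrho_n$. The Broyden family has local order at least $\nu_n>\tau_n$ (Theorem 3.4).
- For generic objectives and $t_k=1$, the PSB order equals $\tau_n$ on an open set of initial data (Theorem 4.2). Thus $\tau_n$ is the exact least order.
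- For $t_k=1$, the choice used in the experiments of [7], the Broyden family has exact order $\omega_n$ on an open set of initial data whenever $\nabla^3f(x_\star)\ne0$ (Theorem 4.4). Here $\omega_n>1$ solves
$$
\omega^n=\min_{1\le p\le n}\Big(2\omega^{n-p}+p-1+\sum_{i=1}^p\omega^{-i}\Big). \tag{1.5}
$$

**Content.** Section 2 gives a common description of one nonlinear step. Section 3 turns a matrix approximation estimate into guaranteed orders. Section 4 determines the exact orders, Section 5 compares them, and Section 6 concludes.

## 2 Image Operator Approaches for Nonlinear Functions

We assume that $f$ is $C^2$ near $x_\star=0$, with

$$
g(0)=0,\qquad A=\nabla^2f(0)\succ0,\qquad \|\nabla^2f(x)-A\|\le L\|x\|.
$$

Norms are Euclidean or spectral. By a linear change of variables, **we take $M=I$ for the PSB family and $A=I$ for the Broyden family.** If some $u_k$ vanishes, the minimizer has been found, so we consider runs with $u_k\neq0$. Define

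$$
E_k=B_k-A,\quad \epsilon_k=\|u_k\|,\quad \rho_k=\frac{\epsilon_{k+1}}{\epsilon_k},\quad q_k=\frac{u_k}{\epsilon_k},\quad P_k=I-q_kq_k^\top,\quad b_k=P_kE_kq_k,
$$

and

$$
G_k=P_kE_kP_k-\phi_kb_kb_k^\top,\qquad 
\phi_k=\begin{cases}0&\text{(PSB)},\\ (1-\theta_k)/(q_k^\top B_kq_k)&\text{(Broyden)}.\end{cases}
$$

Note that $G_kq_k=0$. We will use the condition

$$
\kappa^{-1}I\preceq B_k\preceq\kappa I. \tag{2.1}
$$

The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $f$, $n$ and $\kappa$ in Sections 2 and 3.

**Proposition 2.1.** *Suppose that $B_k$ satisfies (2.1) and $x_{k+1}$ is sufficiently close to $0$. Then $\epsilon_k\asymp\|x_{k+1}\|$ and*

$$
E_{k+1}=G_k+O(\epsilon_k). \tag{2.2}
$$

*For the Broyden family, the spectrum of $I+G_k$ lies in the smallest interval containing $1$ and the spectrum of $B_k$. If $B_{k+1}$ also satisfies (2.1), then*

$$
\rho_kq_{k+1}=G_kw_k+r_k,\qquad \|r_k\|\le C\epsilon_k,\qquad \|w_k\|\le C, \tag{2.3}
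$$

*where $w_k=B_{k+1}^{-1}q_k$ for PSB and $w_k=(I+G_k)^{-2}b_k$ for the Broyden family.*

*Proof.* The first assertion follows from (1.4) and $\|g(x)\|\asymp\|x\|$. We have $v_k=J_ku_k$, where the averaged Hessian $J_k$ equals $A+O(\epsilon_k)$. If $B_{k+1}$ satisfies (2.1), then $x_{k+2}=O(\epsilon_k)$, and Taylor's formula gives

$$
g_{k+2}=\big(E_{k+1}+O(\epsilon_k)\big)B_{k+1}^{-1}g_{k+1}. \tag{2.4}
$$

**For the PSB update,** (1.3) reads $B_{k+1}-J_k=P_k(B_k-J_k)P_k$. This gives (2.2). Substituting $g_{k+1}=-u_k$ in (2.4) gives (2.3).

**For the Broyden update,** put $a=q_k^\top B_kq_k$, so that $B_kq_k=aq_k+b_k$. If $J_k$ is replaced by $I$, formula (1.2) returns

$$
q_kq_k^\top+P_kB_kP_k-(1-\theta_k)b_kb_k^\top/a=I+G_k.
$$

The update is a smooth function of $(B_k,q_k,J_kq_k,\theta_k)$ on a compact set, so (2.2) follows. On $q_k^\perp$, the matrix $I+G_k$ lies between a Schur complement of $B_k$ and a compression of $B_k$. Both have spectrum in $[\lambda_{\min}(B_k),\lambda_{\max}(B_k)]$, which proves the spectral assertion. Finally, substituting $g_{k+1}=-\epsilon_k(aq_k+b_k)$ and $u_{k+1}=-B_{k+1}^{-1}g_{k+2}$ in (2.4), and using $G_kq_k=0$, gives (2.3). ∎

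Thus $q_{k+1}$ belongs to the image of $G_k$ only up to an error $O(\epsilon_k/\rho_k)$. The kernel of $E_k$ need not grow, and the dimension count of [7] must be replaced by a quantitative estimate.

## 3 Matrix Approximation Properties and Guaranteed Orders

### 3.1 Proposition on Matrix Approximation

For $\eta>0$ and a matrix $X$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, let

$$
V_\eta(X)=\det(\eta^2I+XX^\top)^{1/2}=\prod_{i=1}^n(\eta^2+\sigma_i^2)^{1/2}.
$$

Determinants are standard potentials for quasi-Newton methods [1], and products of singular values are used to bound Krylov residuals [9]. The quantity $V_\eta$ combines these ideas, with $\eta$ marking the level below which nonlinear errors are ignored. The usual singular value inequalities [6] give

$$
V_\eta(X+\Delta)\le(1+\|\Delta\|/\eta)^nV_\eta(X),\qquad V_\eta(XY)\le\max\{1,\|Y\|\}^nV_\eta(X). \tag{3.1}
$$

**Lemma 3.1.** *Let $G$ be symmetric, $R=(\eta^2I+G^2)^{-1/2}$, $\|q\|=1$ and $P=I-qq^\top$. Then*

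$$
V_\eta(PG)=\eta\|Rq\|\,V_\eta(G).
$$

*If $Gq=0$, then $V_\eta(G+bq^\top)=(1+\|Rb\|^2)^{1/2}V_\eta(G)$ for every vector $b$.*

*Proof.* Apply the matrix determinant lemma to $\eta^2I+G^2-Gqq^\top G$, and use $1-\|RGq\|^2=\eta^2\|Rq\|^2$. For the second identity, apply it to $\eta^2I+G^2+bb^\top$. ∎

Our potential is $\Psi_k(\eta)=V_\eta(P_kE_k)/\eta$. Since $P_kE_k$ is singular, $\Psi_k$ is nondecreasing in $\eta$ and

$$
\eta^{n-1}\le\Psi_k(\eta)\le(\eta+\|E_k\|)^{n-1}. \tag{3.2}
$$

**Proposition 3.2.** *Under all the hypotheses of Proposition 2.1, let $\eta\ge\epsilon_k$. Both methods satisfy*

$$
\Psi_{k+1}(\eta)\le C\,\frac{\eta}{\rho_k}\,\Psi_k(\eta). \tag{3.3}
$$

*The Broyden family also satisfies*

$$
\Psi_{k+1}(\eta)\le C\Big(\frac{\eta}{\sqrt{\rho_k}}+\min\Big\{1,\frac{\epsilon_k}{\rho_k}\Big\}\Big)\Psi_k(\eta). \tag{3.4}
$$

*Proof.* Drop the index $k$, and write $+$ for $k+1$. By (2.2) and (3.1), $V_\eta(P_+E_+)\le CV_\eta(P_+G)$. Since $G+bq^\top=PE(I-\phi qb^\top)$, we also have $V_\eta(G+bq^\top)\le CV_\eta(PE)$. Lemma 3.1 now yields

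$$
\frac{\Psi_+(\eta)}{\Psi(\eta)}\le C\,\frac{\eta\|Rq_+\|}{(1+\|Rb\|^2)^{1/2}}. \tag{3.5}
$$

We have $\|RG\|\le1$ and $\eta\|R\|\le1$. Hence (2.3) gives $\eta\|Rq_+\|\le(\eta\|w\|+\|r\|)/\rho\le C\eta/\rho$, which proves (3.3).

Consider the Broyden family. If $\|r\|>\rho$, then $\epsilon/\rho\ge1/C$, and (3.4) follows from $\eta\|Rq_+\|\le1$. Otherwise $\|Gw\|\le2\rho$. Since $R$ commutes with $G$,

$$
\|RGw\|^2=(Gw)^\top(RG)(I+G)^{-2}Rb\le C\rho\,\|Rb\|.
$$

Consequently,

$$
\eta\|Rq_+\|\le C\eta\,(\|Rb\|/\rho)^{1/2}+\|r\|/\rho .
$$

Here $\|r\|/\rho\le\min\{1,C\epsilon/\rho\}$ and $\|Rb\|\le1+\|Rb\|^2$. Substitution in (3.5) proves (3.4). ∎

### 3.2 Guaranteed Orders

Call a symmetric $B_0$ *admissible* if $\|B_0-A\|<\lambda_{\min}(A)$ in the PSB case, or if $B_0\succ0$ in the Broyden case.

**Proposition 3.3.** *Let $B_0$ be admissible and $x_0$ sufficiently close to $0$. Then the method is well defined, (2.1) holds for all $k$ with a fixed $\kappa$, and there is a constant $\Gamma$ such that*

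$$
\epsilon_k\le\Gamma\,2^{i-k}\epsilon_i\qquad(0\le i\le k). \tag{3.6}
$$

*Proof.* By Proposition 2.1, a PSB step increases $\|E_j\|$ by at most $C\epsilon_j$. A Broyden step enlarges the interval spanned by $1$ and the spectrum of $B_j$ by at most $C\epsilon_j$ at each end. We can therefore fix $\kappa$, and then a small $\eta\in(0,1)$, with the following property. If $\epsilon_j\le2^{-j}\eta$ for all $j<k$, then $B_0,\dots,B_k$ satisfy (2.1) and Proposition 3.2 applies at these steps. We also require $C\eta\le1/2$ in (3.3).

Multiplying (3.3) over $i\le j<k$ and using (3.2) gives (3.6), with

$$
\Gamma=\big(1+(\kappa+\|A\|)/\eta\big)^{n-1}.
$$

If $x_0$ is so close to $0$ that $\Gamma\epsilon_0\le\eta$, then $\epsilon_k\le2^{-k}\eta$, which closes the induction. ∎

**Theorem 3.4.** *Under the hypotheses of Proposition 3.3, for $k>n$,*

$$
\epsilon_k\le C^k\prod_{j=0}^{k-n}\epsilon_j\quad\text{(PSB)},\qquad\qquad \epsilon_k\le C^k\prod_{j=0}^{k-n-1}\epsilon_j^2\quad\text{(Broyden)}. \tag{3.7}
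$$

*The R-orders are therefore at least $\tau_n$ and $\nu_n$, respectively, where*

$$
\tau_n^{n-1}(\tau_n-1)=1,\qquad \nu_n^n(\nu_n-1)=2,\qquad \tau_n,\nu_n>1.
$$

*Proof.* By (3.6), replacing $\epsilon_j$ with $\sup_{i\ge j}\epsilon_i$ changes $\epsilon_j$ and $\rho_j$ by bounded factors. In using (3.3) and (3.4), we may thus assume $1\ge\epsilon_0\ge\epsilon_1\ge\cdots$.

Fix $k$, and put $\eta=\epsilon_{k-n}$ and $\eta_j=\max\{\epsilon_j,\eta\}$. Then

$$
\Psi_{j+1}(\eta_{j+1})\le\Psi_{j+1}(\eta_j),\qquad \prod_{j=0}^{k-1}\eta_j=\eta^{n-1}\prod_{j=0}^{k-n}\epsilon_j .
$$

**For the PSB family,** multiply (3.3), taken at the levels $\eta_j$, over $j<k$. By (3.2),

$$
\eta^{n-1}\le C^k\epsilon_k^{-1}\,\eta^{n-1}\prod_{j=0}^{k-n}\epsilon_j,
$$

which is the first inequality in (3.7).

**For the Broyden family,** put $\zeta_j=\max\{\epsilon_j,\eta^2\}$. We claim that

$$
\min\Big\{1,\frac{\epsilon_j}{\rho_j}\Big\}\le\frac{\eta_j}{\sqrt{\rho_j}}\Big(\frac{\zeta_j}{\zeta_{j+1}}\Big)^{1/2}. \tag{3.8}
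$$

If $\zeta_{j+1}=\epsilon_{j+1}$, the right side is at least $\epsilon_j/\rho_j$. If $\zeta_{j+1}=\eta^2$, it is at least $(\epsilon_j/\rho_j)^{1/2}$. This proves the claim.

Since $\zeta_j\ge\zeta_{j+1}$, the bracket in (3.4) at level $\eta_j$ is at most twice the right side of (3.8). Multiplying over $j<k$, and using $\zeta_0/\zeta_k\le\eta^{-2}$, gives

$$
\eta^{n-1}\le C^k\epsilon_k^{-1/2}\,\eta^{-1}\,\eta^{n-1}\prod_{j=0}^{k-n}\epsilon_j .
$$

Squaring proves the second inequality in (3.7).

It remains to read off the orders. With $a_k=-\ln\epsilon_k\to\infty$, both inequalities have the form

$$
a_k\ge m\sum_{j\le k-d}a_j-C_0k,\qquad (m,d)=(1,n)\ \text{ or }\ (2,n+1),
$$

where $C_0\ge0$. Put $S_k=\sum_{j\le k}(a_j-C_0-1)$. For large $k$ we have $S_k>0$ and

$$
S_k-S_{k-1}=a_k-C_0-1\ge mS_{k-d}.
$$

By induction, $S_k\ge ct^k$ for some $c>0$ and all large $k$, where $t>1$ solves $t^d=t^{d-1}+m$. Hence $a_k\ge mct^{k-d}$. ∎

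## 4 Exact Convergence Orders

In this section $t_k=1$ and $f$ is $C^3$ near $0$. Let $T=\nabla^3f(0)$ and

$$
\chi(q)=T\big[q,q,(\tfrac12I-A^{-1})q\big].
$$

We study runs on which the eigenvalues of $E_k$ have widely separated magnitudes. Each update then removes the largest eigenvalue and creates a new smallest one.

### 4.1 Updates of a Graded Error Matrix

Index the eigenvalues $\lambda_j$ and orthonormal eigenvectors $z_j$ of $E_k$ by $j=k,\dots,k+n-1$, and put $\xi_j=z_j^\top u_k$. Call step $k$ *$\delta$-graded* if $|\lambda_k|\le\delta$, $\,0<\epsilon_k\le\delta|\lambda_{k+n-1}|$, and

$$
|\lambda_j|\le\delta|\lambda_{j-1}|,\qquad \xi_j^2|\lambda_k|\le\delta\,\epsilon_k^2|\lambda_j|\qquad(k<j<k+n). \tag{4.1}
$$

As before, $x_{k+1}$ is assumed to lie near $0$. This persists because $x_{k+2}=O(\epsilon_k)$.

**Lemma 4.1.** *Let step $k$ be $\delta$-graded. As $\delta\to0$, we have $q_k=\pm z_k+O(\delta)$, and $E_{k+1}$ has orthonormal eigenvectors and eigenvalues satisfying*

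$$
\begin{aligned}
z_j^+&=z_j+O(\delta), &\lambda_j^+&=\lambda_j(1+O(\delta))\qquad(k<j<k+n),\\
z_{k+n}^+&=q_k+O(\delta), &\lambda_{k+n}^+&=\epsilon_k(\chi(q_k)+o(1)).
\end{aligned} \tag{4.2}
$$

*For $k<j\le k+n$, the components $\xi_j^+=(z_j^+)^\top u_{k+1}$ satisfy*

$$
\xi_j^+=\epsilon_k\lambda_j^+\big((z_j^+)^\top A^{-1}q_k+o(1)\big)+O(\epsilon_k^2)\qquad\text{(PSB)}, \tag{4.3}
$$

$$
\xi_j^+=-(1+o(1))\lambda_k\lambda_j\xi_j-\tfrac12\lambda_k\epsilon_k^2\big(T[q_k,q_k,z_j^+]+o(1)\big)\qquad\text{(Broyden)}. \tag{4.4}
$$

*The first term of (4.4) is absent when $j=k+n$.*

*Proof.* We drop the time index. Put $c_j=z_j^\top q$ and $\alpha=q^\top Eq$. By (4.1), $|c_j|\le\delta$ for $j>k$. Hence

$$
q=\pm z_k+O(\delta),\qquad \alpha=\lambda_k(1+O(\delta)),\qquad b=(E-\alpha I)q=O(\delta|\lambda_k|).
$$

The vector $\pi=q+\phi b$ has components $\pi_i=c_i(1+\phi(\lambda_i-\alpha))=c_i(1+O(\delta))$.

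*The spectrum of $G$.* Fix $j>k$, and let $|\mu-\lambda_j|\le|\lambda_j|/2$. For $i\ne j$ and small $\delta$, we have $|\lambda_i-\mu|\ge\frac14\max\{|\lambda_i|,|\lambda_j|\}$. By (4.1),

$$
\Sigma(\mu):=\sum_{i\ne j}\frac{c_i\pi_i}{\lambda_i-\mu}=\frac{1+O(\delta)}{\lambda_k}.
$$

Put $\beta(\mu)=-c_j/\Sigma(\mu)$. Then $\beta(\mu)\pi_j=O(\delta|\lambda_j|)$, so the intermediate value theorem gives a solution of $\mu=\lambda_j-\beta(\mu)\pi_j$ in this interval. For that solution, define

$$
y=z_j+\beta\sum_{i\neq j}\frac{\pi_i}{\lambda_i-\mu}\,z_i .
$$

By construction, $q^\top y=0$ and $(E-\mu I)y=\beta(q+\phi b)$. Multiplying by $q^\top$ gives $b^\top y=\beta$. Multiplying by $P$ then gives $Gy=\mu y$. For $i>k$, (4.1) implies $|\lambda_kc_ic_j|\le\delta|\lambda_i\lambda_j|^{1/2}$. Therefore

$$
\mu=\lambda_j(1+O(\delta)),\qquad y=z_j+O(\delta),\qquad y^\top b=-\lambda_kc_j(1+O(\delta)). \tag{4.5}
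$$

These estimates also hold for the normalized vector, which we call $\hat y_j$. Together with $(0,q)$, this accounts for every eigenpair of $G$.

*The spectrum of $E_+$.* Recall that $E_+=G+O(\epsilon)$. A symmetric perturbation $\Delta$ moves each eigenvalue by at most $\|\Delta\|$. If a simple eigenvalue has distance $D\ge4\|\Delta\|$ from the others, its unit eigenvector moves by $O(\|\Delta\|/D)$ [2]. Thus

$$
z_j^+=\hat y_j+O(\epsilon/|\lambda_j|),\qquad z_{k+n}^+=q+O(\delta). \tag{4.6}
$$

Let $d=E_+q=(J_k-A)q$. For both methods $x_{k+1}=-A^{-1}u+o(\epsilon)$, so

$$
d=\epsilon\,\big(T[q,(\tfrac12I-A^{-1})q,\,\cdot\,]+o(1)\big). \tag{4.7}
$$

The identity $\lambda_{k+n}^+\,q^\top z_{k+n}^+=d^\top z_{k+n}^+$ completes the proof of (4.2).

*The new direction.* Formula (4.3) follows directly from (2.4). For the Broyden family, put $\hat x=x_{k+1}+u$. Since $B_+u=g(\hat x)-g_{k+1}$,

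$$
x_{k+2}=\hat x-B_+^{-1}g(\hat x),\qquad g(\hat x)=-\epsilon(\alpha q+b-d)=O(\epsilon|\lambda_k|).
$$

Let $h(\mu)=\mu/(1+\mu)^2$. Taylor's formula between $\hat x$ and $x_{k+2}$ gives

$$
u_+=\epsilon\,h(E_+)(\alpha q+b-d)+O(\epsilon^2\lambda_k^2).
$$

We treat the three terms separately. By (4.7) with $A=I$,

$$
\epsilon\alpha\,h(E_+)q=\epsilon\alpha(I+E_+)^{-2}d=-\tfrac12\lambda_k\epsilon^2\big(T[q,q,\cdot\,]+o(1)\big).
$$

Next, $\epsilon h(E_+)d=O(\delta|\lambda_k|\epsilon^2)$, because $\|E_+\|=O(\delta|\lambda_k|)$. Finally, for $j<k+n$, (4.5) and (4.6) give

$$
\epsilon\,h(\lambda_j^+)\,(z_j^+)^\top b=-(1+O(\delta))\lambda_k\lambda_j\xi_j+O(\epsilon^2\|b\|).
$$

For $j=k+n$, the left side is $O(\epsilon^2\|b\|)$. Since $\|b\|=O(\delta|\lambda_k|)$, this proves (4.4). ∎

The next two theorems use the same induction, which we set up here. Fix $\omega>1$ and an orthonormal basis with $\chi(e_j)\ne0$ for every $j$. Extend the basis by $e_{j+n}=e_j$. For large $N$, define

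$$
\epsilon_k=\exp(-N\omega^k)\quad(-2n\le k<0),\qquad B_0=A+\sum_{j=0}^{n-1}\epsilon_{j-n}\,e_je_j^\top. \tag{4.8}
$$

From now on, $o(1)$ refers to $N\to\infty$, and all estimates are uniform in $k$. We will prove, for suitable constants $K,\gamma>0$, the statement

$$
(\mathrm I_k)\qquad |\ln\epsilon_k+N\omega^k|\le K\omega^k,\quad\text{and step $k$ is $\delta_k$-graded with }\ \delta_k=\exp(-\gamma N\omega^k).
$$

Write $z_{k,j},\lambda_{k,j},\xi_{k,j}$ for the spectral data at step $k$. Three observations are needed.

**(a)** Suppose that $(\mathrm I_i)$ holds for $0\le i<k$. Since $\sum_i\delta_i=o(1)$, Lemma 4.1 gives $q_i=\pm e_i+o(1)$ for $i<k$, and

$$
z_{i,j}=\pm e_j+o(1),\qquad |\lambda_{i,j}|\asymp\epsilon_{j-n}\qquad(0\le i\le k,\ \ i\le j<i+n). \tag{4.9}
$$

Once $N$ is large, the constants in $\asymp$ depend only on the numbers $\chi(e_j)$, and not on $K$ or $\gamma$.

**(b)** Suppose that

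$$
\epsilon_i\asymp\prod_{r=1}^{2n}\epsilon_{i-r}^{m_r}\quad(0\le i\le k),\qquad m_r\ge0,\quad \sum_r m_r\omega^{-r}=1,\quad \sum_r m_r\ge2, \tag{4.10}
$$

with implied constants $e^{\pm K_0}$. Then $D_i=|\ln\epsilon_i+N\omega^i|+K_0$ satisfies $D_i\le\sum_rm_rD_{i-r}$, and $D_i=K_0$ for $i<0$. Hence $D_k\le K_0\omega^{k+2n}$. This proves the first part of $(\mathrm I_k)$ with $K=K_0\omega^{2n}$.

**(c)** Given (a) and (b), all requirements for a $\delta_k$-graded step, apart from the second inequality of (4.1), hold when $\gamma<\omega^{-n}\min\{1,\omega-1\}$ and $N$ is large.

It therefore suffices to verify (4.10) and the second inequality of (4.1). To choose the basis, we use the fact that finitely many nonzero analytic functions on the connected manifold $SO(n)$ are simultaneously nonzero somewhere.

### 4.2 Exact Order for the Generalized PSB Family

**Theorem 4.2.** *Suppose that $A$ is not a multiple of $I$ and $\chi\not\equiv0$. Every neighborhood of $(0,A)$ contains a nonempty open set of pairs $(x_0,B_0)$, with $B_0$ symmetric, from which the PSB method satisfies*

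$$
\epsilon_k\asymp\epsilon_{k-1}\epsilon_{k-n},\qquad -\ln\|x_k\|\asymp\tau_n^k\qquad(k\ge n).
$$

*In particular, the PSB order in Theorem 3.4 cannot be improved.*

*Proof.* The hypotheses allow us to choose the basis so that $\chi(e_j)\neq0$ and $e_j^\top A^{-1}e_{j-1}\ne0$ for all $j$. Take $\omega=\tau_n$ in (4.8), and choose $x_0$ near $0$ with $g_0=-\epsilon_{-1}e_{-1}$. Formula (4.3) uses only (2.4) and $\|E_{k+1}\|=o(1)$, so it also holds for $k=-1$, with $q_{-1}=e_{-1}$.

Assume $(\mathrm I_i)$ for $0\le i<k$. Since $n\ge2$, we have $\epsilon_{k-1}=o(\epsilon_{k-n})$. Thus (4.3) and (4.9) give

$$
|\xi_{k,k}|\asymp\epsilon_{k-1}\epsilon_{k-n},\qquad \xi_{k,j}=O(\epsilon_{k-1}\epsilon_{j-n})\quad(k<j<k+n).
$$

It follows that $\epsilon_k\asymp\epsilon_{k-1}\epsilon_{k-n}$. This is (4.10), because $\tau_n^{-1}+\tau_n^{-n}=1$. Moreover,

$$
\frac{\xi_{k,j}^2|\lambda_{k,k}|}{\epsilon_k^2|\lambda_{k,j}|}=O\Big(\frac{\epsilon_{j-n}}{\epsilon_{k-n}}\Big)\le\delta_k .
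$$

This proves $(\mathrm I_k)$ for all $k$, and hence the asserted rate.

The argument uses the initial data only through (4.9) and the bounds on $\xi_{0,j}$. The eigenvalues of $E_0$ are simple, so these estimates persist, with slightly relaxed constants, in a neighborhood of $(x_0,B_0)$. Finally, $(x_0,B_0)\to(0,A)$ as $N\to\infty$. ∎

### 4.3 Exact Order for the Broyden Family

By (4.4), every step damps the old components and adds a new term through $T$. The rate depends on which past step makes the dominant contribution. Define

$$
\varphi_l(\omega)=2\omega^{-l}+\omega^{-n}\Big(l-1+\sum_{i=1}^l\omega^{-i}\Big),\qquad 1\le l\le n.
$$

Each $\varphi_l$ decreases strictly on $[1,\infty)$ from $2l+1$ to $0$. Hence $\min_l\varphi_l(\omega)=1$, which is (1.5), has a unique solution $\omega=\omega_n>1$. For this $\omega$, put

$$
\psi_{l,m}=\varphi_l(\omega)+(l-1)\omega^{-n}(\omega^m-1),\qquad 0\le m<n,\quad 1\le l\le n-m.
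$$

The following lemma rules out cancellation between two equally large contributions.

**Lemma 4.3.** *Exactly one index $p$ satisfies $\varphi_p(\omega_n)=1$. Moreover,*

$$
2(\psi_{l,m}-1)>\omega^{-n}(\omega^m-1)\qquad(m\ge1). \tag{4.11}
$$

*Proof.* From $\varphi_1\ge1$ we obtain $\omega\le2+\omega^{-n}<2+\omega^{-1}$, so $\omega^2<2\omega+1$.

For $l\ge2$, (4.11) follows from $\varphi_l\ge1$. For $l=1$, it suffices to take $m=n-1$, where (4.11) becomes $3-2\omega+(2+\omega)\omega^{-n}>0$. The inequality $\varphi_2\ge1$ gives $\omega^{-n}\ge(\omega^2-2)/(\omega^2+\omega+1)$. Therefore

$$
3-2\omega+(2+\omega)\omega^{-n}\ge\frac{(\omega-1)(1+2\omega-\omega^2)}{\omega^2+\omega+1}>0.
$$

For uniqueness, observe that

$$
\varphi_{l+1}-\varphi_l=\omega^{-n-l-1}\big[\omega^{l+1}+1-2\omega^n(\omega-1)\big].
$$

The bracket increases strictly with $l$, so two minimizers would be consecutive, say $p$ and $p+1$. We would then have

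$$
\omega^{n+p}=2\omega^n+(p-1)\omega^p+\omega^{p-1}+\dots+1,\qquad \omega^{p+1}+1=2\omega^n(\omega-1). \tag{4.12}
$$

Eliminating $\omega^n$ gives

$$
\omega^{p+1}=2p(\omega-1)+3. \tag{4.13}
$$

For $p=1$, this contradicts $\omega^2<2\omega+1$. Let $p\ge2$. The first equation of (4.12) shows that $\omega$ is an algebraic unit. It therefore has an algebraic conjugate $\zeta$ with $|\zeta|<1$, which also satisfies (4.12) and (4.13).

Equation (4.13) has at most one root in the open unit disk, since there $|\zeta_1^{p+1}-\zeta_2^{p+1}|\le(p+1)|\zeta_1-\zeta_2|$ and $p+1<2p$. Hence $\zeta$ is real, and $\zeta=1-(3-\zeta^{p+1})/(2p)\in(0,1)$. The two sides of the second equation of (4.12) then have opposite signs at $\zeta$, a contradiction. ∎

**Theorem 4.4.** *Suppose that $T\neq0$, and let $p$ be as in Lemma 4.3. Every neighborhood of $(0,A)$ contains a nonempty open set of pairs $(x_0,B_0)$, with $B_0$ symmetric, such that for every choice of $\theta_k\in[0,1]$ the Broyden method satisfies*

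$$
\epsilon_k\asymp\epsilon_{k-p}^2\,\epsilon_{k-n}^{p-1}\prod_{i=1}^p\epsilon_{k-n-i},\qquad -\ln\|x_k\|\asymp\omega_n^k\qquad(k\ge2n). \tag{4.14}
$$

*Proof.* The cubic form $T[q,q,q]$ is nonzero and odd, so it is nonconstant on the unit sphere. Its tangential derivative $3T[q,q,q']$ is therefore nonzero for some orthonormal pair. We can thus choose the basis with $T[e_i,e_i,e_j]\ne0$ for all $i,j$. In particular, $\chi(e_j)=-\frac12T[e_j,e_j,e_j]\ne0$.

Take $\omega=\omega_n$ in (4.8). For $i<k\le j$, define

$$
W(i,k,j)=\epsilon_i^2\,\epsilon_{j-n}^{\,k-1-i}\prod_{r=i}^{k-1}\epsilon_{r-n}.
$$

This is the scale, at time $k$, of the term added to component $j$ at step $i$. Indeed,

$$
W(i,i+1,j)=\epsilon_i^2\epsilon_{i-n},\qquad W(i,k+1,j)=\epsilon_{k-n}\epsilon_{j-n}W(i,k,j). \tag{4.15}
$$

*The initial point.* With $h(\mu)=\mu/(1+\mu)^2$, choose $x_0$ near $0$ so that

$$
g_0=-\sum_{j=0}^{p-1}\frac{W(j-p,0,j)}{h(\epsilon_{j-n})}\,e_j .
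$$

For $-n\le i<0\le j<n$, we have $W(i,0,j)\le\epsilon_{-1}\epsilon_{-1-n}\epsilon_{j-n}$. For $i=-1$, this follows from $\epsilon_{-1}\le\epsilon_{j-n}$. For $i<-1$, it follows from (4.15) and

$$
W(i,-1,j)\le W(i,-1,-1)=\exp(-N\omega^{-1}\varphi_{-1-i})\le\epsilon_{-1}.
$$

Thus $\|g_0\|^2=O(\epsilon_{-1}^2\epsilon_{-1-n}^2)=o(W(-1,0,j))$. Since $u_0=-h(E_0)g_0+O(\|g_0\|^2)$,

$$
\xi_{0,j}=\begin{cases}W(j-p,0,j)+o(W(-1,0,j)),&0\le j<p,\\ o(W(-1,0,j)),&p\le j<n.\end{cases} \tag{4.16}
$$

*The induction.* Assume $(\mathrm I_i)$ for $0\le i<k$. Each component exists for at most $n$ steps. Iterating (4.4) over these steps, and using (4.9), (4.15) and (4.16), gives

$$
\xi_{k,j}=\sum_{i=j-n}^{k-1}c_{i,k,j}\,W(i,k,j),\qquad c_{i,k,j}=O(1),\qquad |c_{k-p,k,k}|\asymp1 .
$$

The lower bound on $|c_{k-p,k,k}|$ comes from (4.16) when $k<p$, and from $T[e_{k-p},e_{k-p},e_k]\neq0$ when $k\ge p$. The implied constants depend only on $n$, $T$ and the basis.

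Each $W$ in this sum involves only $\epsilon_r$ with $r<k$. By the induction hypothesis,

$$
-\ln W(k-l,k,k+m)=(\psi_{l,m}+o(1))\,N\omega^k .
$$

Lemma 4.3 shows that $\psi_{p,0}=1$ and that every other $\psi_{l,m}$ exceeds $1$. Hence $\epsilon_k\asymp W(k-p,k,k)$. This is the recurrence in (4.14), and it has the form (4.10) because $\varphi_p(\omega)=1$.

For $j=k+m$ with $m\ge1$, we also obtain

$$
\frac{\xi_{k,j}^2|\lambda_{k,k}|}{\epsilon_k^2|\lambda_{k,j}|}\le\max_l\ \exp\Big(-\big[2(\psi_{l,m}-1)-\omega^{-n}(\omega^m-1)+o(1)\big]N\omega^k\Big).
$$

By (4.11), this is at most $\delta_k$ for a small fixed $\gamma$ and large $N$. Thus $(\mathrm I_k)$ holds for all $k$.

All estimates are uniform in $\theta_k$. Openness follows as in Theorem 4.2, because the initial data enter only through (4.9) and (4.16). ∎

**Remark 4.5.** For $n=2$, the order is the largest root of $\omega^4=3\omega^2+\omega+1$. Setting $n=1$ in (1.5) gives $1+\sqrt2$, the order of Traub's scalar Steffensen method with memory [15]. In higher dimensions, the dominant error at step $k$ is the third-derivative term introduced $p$ steps earlier.

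## 5 Numerical Comparison of the Orders

Table 1 lists the orders per iteration. An iteration of (1.1) uses two gradients and one update. The adjoint method of [5] uses a function value and derivative-vector products.

| $n$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $\varrho_n$: adjoint Broyden, guaranteed [5] | 1.466 | 1.380 | 1.285 | 1.184 |
| $\tau_n$: PSB, guaranteed and attained | 1.618 | 1.466 | 1.325 | 1.197 |
| $\nu_n$: Broyden family, guaranteed | 1.696 | 1.544 | 1.388 | 1.237 |
| $\omega_n$: Broyden family, attained on open sets | 1.944 | 1.723 | 1.500 | 1.294 |

*Table 1: Rounded roots of the equations defining the orders.*

**Proposition 5.1.** *For $n\ge2$, we have $\varrho_n<\tau_n<\nu_n\le\omega_n$. As $n\to\infty$, each of $\tau_n,\nu_n,\omega_n$ equals*

$$
1+\frac{\ln n-\ln\ln n+\ln c+o(1)}{n},
$$

*with $c=1$, $2$ and $c_\star$, respectively. Here $c_\star=3.92\ldots$ is the root in $[2,\infty)$ of $c=2+\ln(2c-1)$.*

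*Proof.* The increasing function $t^n(t-1)$, $t>1$, takes the values $1<\tau_n<2$ at $\varrho_n,\tau_n,\nu_n$. Theorems 3.4 and 4.4 give $\nu_n\le\omega_n$. Taking $p=n$ in (1.5) gives $\omega_n^n\le2n+1$, so all these orders tend to $1$.

Put $\omega=\omega_n$ and $c_n=\omega^n(\omega-1)\ge2$. Multiplying (1.5) by $\omega-1$ yields

$$
c_n=\min_{1\le p\le n}\big[(2c_n-1)\omega^{-p}+(p-1)(\omega-1)+1\big].
$$

With $x=p\ln\omega$, the bracket equals $(1+o(1))[(2c_n-1)e^{-x}+x+1]$, uniformly in $p$. The expression $(2c_n-1)e^{-x}+x+1$ is minimized at $x=\ln(2c_n-1)$. For large $n$, this point lies in $[\ln\omega,n\ln\omega]$, and the grid spacing $\ln\omega$ tends to zero. Hence

$$
c_n=(1+o(1))\big(2+\ln(2c_n-1)\big),
$$

so $c_n\to c_\star$.

Finally, if $t\to1$ and $t^n(t-1)\to c$, then $y=n\ln t$ satisfies $ye^y=(c+o(1))n$. Thus $y=\ln n-\ln\ln n+\ln c+o(1)$, which gives the expansion. ∎

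## 6 Conclusion

Section 2 showed that both symmetric image operator methods choose their next direction in the image of the error matrix, up to a small nonlinear perturbation. Section 3 used a regularized determinant to turn this property into doubly exponential convergence. The guaranteed orders exceed that of [5], and they require no line search, Hessian evaluation or independence assumption.

Section 4 showed that the common termination property conceals different rates. The least order of the generalized PSB method is exactly $\tau_n$. For every objective with a nonzero third derivative at the minimizer, the Broyden family with $t_k=1$ has exact order $\omega_n$ on an open set of initial data.

We have not determined the least order of the Broyden family over all local runs. Our results place it in $[\nu_n,\omega_n]$, so it equals $1+(\ln n-\ln\ln n+O(1))/n$. Its exact value remains open. It would also be of interest to study related schemes that skip updates [8] or make rank-one corrections along a trial step [3].
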